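# Generalization bounds for adversarially robust domain adaptation without covering numbers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adversarial robustness; Unsupervised domain adaptation; Rademacher complexity; Contraction inequality

## Abstract

Shi and Liu bound the adversarial target error in unsupervised domain adaptation by the empirical adversarial source error, an adversarial discrepancy and Rademacher complexity terms, and they estimate these terms for multi-layer neural networks. The estimate is the difficult part of their theory, and its known proof uses covering numbers and Dudley's entropy integral. We give a short proof that uses neither. One unused column places each normalized weight matrix on the Frobenius unit sphere. On these spheres a network is 5-Lipschitz in its weights, at every depth. A single contraction step, proved here in full, then gives the complexity bound with the constant 26 in place of 256. We also derive the generalization bound from one application of McDiarmid's inequality, which shows that its source Rademacher term is unnecessary.

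## 1. Introduction

In unsupervised domain adaptation (UDA), a learner sees labeled source data and unlabeled target data, and is evaluated on the target domain. In adversarially robust UDA (ARUDA), an attacker may also perturb each test input. A guarantee for ARUDA must therefore account for the domain shift, the attack and the sampling error together.

The main result of Shi and Liu [11] is such a guarantee, and it has two parts. The first bounds the adversarial target error in terms of the Rademacher complexity of a loss class $\widetilde L_H$ [11, Theorem 4.5 and Corollary 4.7]. The second bounds this complexity for networks of any depth $z$ [11, Theorem 7.8]. Most of the work lies in the second part. Its proof applies Talagrand's contraction lemma, estimates a diameter, covers each weight ball at every scale, assembles a cover of the loss class and evaluates Dudley's integral.

A natural shortcut is to apply contraction directly in weight space, since a supremum over attacks preserves Lipschitz continuity in the weights. However, this does not prove the theorem. Even the scalar network $v_1v_2\cdots v_z$ on $[-1,1]^z$ has Euclidean Lipschitz constant $\sqrt z$, and the resulting bound is too large by that factor. We show that the factor disappears when the weights are parametrized by spheres instead of balls.

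**Contributions.**

- We show that networks whose layers have unit Frobenius norm are Lipschitz in their weights, with a constant independent of depth and width (Lemma 5.2).
- We deduce the multi-layer bound of [11], with a smaller constant, from this lemma and one contraction (Theorem 5.3). The proof uses no covering, chaining or concentration, and it takes no theorem as a black box.
- We prove a stronger form of the generalization bound of [11] with one concentration step in place of three uniform deviation bounds (Theorem 4.1).

## 2. Related work

**Unsupervised Domain Adaptation.** Comparing two domains through a reference hypothesis and the triangle inequality goes back to [2,5]. Adversarial versions appear in [3,11]. The population bound [11, Theorem 4.5] already has a proof of a few lines by this method. We include it for completeness and claim no new idea for it.

**Adversarial Rademacher Complexity.** The closest predecessor of [11, Theorem 7.8] is due to Xiao et al. [12]. They observe that a weight-perturbation estimate survives the supremum over attacks, a fact we also use, and then cover the weight space and apply Dudley's integral. This is the simplest earlier route that we know. Other bounds for deep networks cover the perturbation set [9] or use uniform covering numbers [13].

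**Contraction and Depth.** Lemma 5.1 is a special case of Maurer's vector-contraction inequality [6, Theorem 3]. The proof given here is his, and it extends an argument of Meir and Zhang [8]. Two ingredients of Lemma 5.2 also have precedents. Golowich et al. [4] use nearly rank-one layers to remove a dependence on depth. Shamir [10], within a covering argument, charges the error of each layer to the squared norm lost at that layer and sums these losses telescopically. To our knowledge, Lemma 5.2 and its use in place of chaining are new.

## 3. Preliminaries

### 3.1. Unsupervised domain adaptation

We use the setting of [11]. The source and target distributions $P,Q$ on $\mathcal X\subset\mathbb R^d$ have labeling functions $f_P,f_Q:\mathcal X\to\mathcal Y$. Independent samples $S\sim P^m$ and $\mathcal T\sim Q^n$ have empirical distributions $\widehat P$ and $\widehat Q$. For $S=(x_1,\dots,x_m)$, put $\|X\|_{p,\infty}=\max_i\|x_i\|_p$.

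Norms and inner products without a subscript are Euclidean. For matrices and tuples of matrices they are taken entrywise, so $\|W\|$ is the Frobenius norm and $\|Wx\|\le\|W\|\|x\|$.

### 3.2. Adversarial error

Fix $r\in[1,\infty]$ and $\varepsilon\ge0$, and let $N(x)=\{a\in\mathcal X:\|a-x\|_r\le\varepsilon\}$. For a loss $\ell$ and a distribution $D$, put

$$\epsilon_D(h,f)=\mathbb E_{x\sim D}\,\ell(h(x),f(x)),\qquad \epsilon^{adv}_D(h,f)=\mathbb E_{x\sim D}\sup_{a\in N(x)}\ell(h(a),f(x)).$$

A hypothesis class $H$ determines a loss class and an adversarial discrepancy:

$$\widetilde L_H=\Big\{x\mapsto\sup_{a\in N(x)}\ell(h(a),h'(x)):h,h'\in H\Big\},\qquad disc_{adv}(P,Q)=\sup_{k\in\widetilde L_H}|\mathbb E_Pk-\mathbb E_Qk|.$$

As usual, suprema are assumed measurable and the errors above are assumed finite.

### 3.3. Rademacher complexity

With independent uniform signs $\sigma_i$, define

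$$\widehat{\mathcal R}_S(\mathcal K)=\frac2m\,\mathbb E_\sigma\sup_{k\in\mathcal K}\sum_{i=1}^m\sigma_ik(x_i)\ \ge 0.$$

Two textbook facts are used, both only for Theorem 4.1(b).

- *Symmetrization* (see [1]). For a uniformly bounded class $\mathcal K$, we have $\mathbb E\sup_{k\in\mathcal K}(\mathbb E_Qk-\mathbb E_{\widehat Q}k)\le\mathbb E\,\widehat{\mathcal R}_{\mathcal T}(\mathcal K)$.
- *McDiarmid's inequality* [7]. Suppose a function $\Phi$ of independent variables changes by at most $c_i$ when its $i$-th variable is changed. Then $\Phi\le\mathbb E\Phi+\big(\frac12\log\frac1\alpha\sum_ic_i^2\big)^{1/2}$ with probability at least $1-\alpha$.

## 4. Generalization error bounds for ARUDA

**Theorem 4.1 (Generalization error bound).** *Suppose $\ell$ is symmetric and satisfies the triangle inequality. Fix $h^*\in H$ and put $\lambda_0=\epsilon_P(h^*,f_P)+\epsilon_Q(h^*,f_Q)$.*

*(a) Every $h\in H$ satisfies*

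$$\epsilon_Q^{adv}(h,f_Q)\le\epsilon_P^{adv}(h,f_P)+\lambda_0+disc_{adv}(P,Q).$$

*(b) If $\ell\le\mathcal M$ and $\alpha\in(0,1)$, then with probability at least $1-\alpha$, every $h\in H$ satisfies*

$$\epsilon_Q^{adv}(h,f_Q)\le\epsilon_{\widehat P}^{adv}(h,f_P)+\lambda_0+disc_{adv}(\widehat P,\widehat Q)+\widehat{\mathcal R}_{\mathcal T}(\widetilde L_H)+\mathcal M\sqrt{\Big(\frac1m+\frac9n\Big)\frac{\log(1/\alpha)}2}.\tag{1}$$

See Appendix A.1 for the proof.

**Remark 4.2.** This contains Theorem 4.5 and Corollary 4.7 of [11]. There, $h^*$ minimizes the sum of the two adversarial errors, and the minimum $\lambda$ replaces $\lambda_0$. Since $x\in N(x)$, we have $\lambda_0\le\lambda$. The corollary has confidence $1-3\alpha$, and in place of the last term of (1) it has the larger quantity

$$2\widehat{\mathcal R}_S(\widetilde L_H)+3\mathcal M\left(2\sqrt{\frac{\log(2/\alpha)}{2m}}+\sqrt{\frac{\log(2/\alpha)}{2n}}\right).$$

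The proof in [11] passes from $\widehat P$ to $P$ and back, paying for uniform convergence each time. We apply the triangle inequality on $\widehat P$ itself.

## 5. Rademacher complexity for multi-layer neural networks

It remains to estimate the complexity of $\widetilde L_H$. We first state the two lemmas that the estimate needs.

### 5.1. Contraction and stability

**Lemma 5.1 (Contraction [6]).** *Let $T$ be a nonempty bounded subset of a Euclidean space, and let $G$ be a standard Gaussian vector in that space. If $F_1,\dots,F_m:T\to\mathbb R$ are $K$-Lipschitz, then*

$$\mathbb E\sup_{\theta\in T}\sum_{i=1}^m\sigma_iF_i(\theta)\le K\sqrt{\frac{\pi m}2}\;\mathbb E\sup_{\theta\in T}\langle G,\theta\rangle.$$

**Lemma 5.2 (Depth-free stability).** *For $l=1,\dots,z$, let $V_l,V_l'$ be matrices of the same shape with $\|V_l\|=\|V_l'\|=1$. Let $\phi_l$ be 1-Lipschitz maps between Euclidean spaces of compatible dimensions, with $\phi_l(0)=0$. Starting from $y_0=y_0'$ with $\|y_0\|\le1$, define $y_l=\phi_l(V_ly_{l-1})$ and $y_l'=\phi_l(V_l'y_{l-1}')$. Then*

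$$\|y_z'-y_z\|\le5\Big(\sum_{l=1}^z\|V_l'-V_l\|^2\Big)^{1/2}.$$

The proofs are in Appendices A.2 and A.3. The idea of Lemma 5.2 is that a small perturbation along a sphere is nearly orthogonal to the matrix being perturbed. The error it creates can then align with the inherited error only to the extent that the layer shrinks the signal. The total loss of squared signal norm over all layers is at most one.

### 5.2. The complexity bound

Consider the class

$$H=\{x\mapsto W_zg(W_{z-1}\cdots g(W_1x)):\ W_l\in\mathbb R^{h_l\times h_{l-1}},\ \|W_l\|\le U_l\},\tag{2}$$

where $h_0=d$, $h_z=1$, and the coordinatewise activation $g$ is $L_g$-Lipschitz with $g(0)=0$. The loss is $\ell(y,y')=|y-y'|^q$ with $q\ge1$. Let

$$L_q=q\big(\sup|h(a)-h'(x)|\big)^{q-1},$$

where the supremum is over $h,h'\in H$, $x\in\mathcal X$ and $a\in N(x)$. As in [11], $L_q$ is assumed finite. It is a Lipschitz constant for $t\mapsto|t|^q$ on the range of these differences. Finally, put

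$$\Gamma=L_g^{z-1}\prod_{l=1}^zU_l,\qquad B=\max\{1,d^{\frac12-\frac1r}\}(\|X\|_{r,\infty}+\varepsilon)+\|X\|_{2,\infty}.$$

**Theorem 5.3.** *For the class (2) and every sample $S$ of size $m$,*

$$\widehat{\mathcal R}_S(\widetilde L_H)\le\frac{26L_q\Gamma B}{\sqrt m}\sum_{l=1}^z\sqrt{h_l(h_{l-1}+1)}\le\frac{26L_q\Gamma B}{\sqrt m}\sqrt{2z\sum_{l=1}^zh_lh_{l-1}}.\tag{3}$$

See Appendix A.4 for the proof. For $q=1$ and bounded $\mathcal X$, the loss also meets the hypotheses of Theorem 4.1(b). Applying (3) to $\mathcal T$ then makes (1) explicit.

**Remark 5.4.** Theorem 7.8 of [11], as stated in its Eq. (B.26) and proved there, is the last bound in (3) with 256 in place of 26. The placement of $\prod_lU_l$ under the square root in its Eq. (25) must be a misprint, because for $q=1$ the complexity is homogeneous of degree one in $U_z$.

**Remark 5.5.** Even when written economically, the route of [11,12] needs a weight-perturbation estimate, a volumetric covering bound, Dudley's chaining theorem and an estimate of the entropy integral. Our perturbation estimate takes a few more lines than the usual one. In exchange, Lemma 5.1 replaces the other three steps, and its proof is essentially that of the scalar contraction lemma with which [11] begins. Chaining can give a better dependence on depth than the theorem of [11] asserts, as [12] shows for a single network. We do not claim that refinement.

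## 6. Conclusion

The ARUDA guarantee of Shi and Liu for multi-layer networks does not require metric entropy. Its complexity estimate follows from contraction once the weights are placed on spheres, and its sampling error is controlled by one concentration step. Both resulting bounds are stronger than the original ones.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

Symmetry and the triangle inequality give

$$|\ell(h(a),f(x))-\ell(h(a),h^*(x))|\le\ell(h^*(x),f(x)),$$

and they also force $\ell\ge0$. Let $k_h(x)=\sup_{a\in N(x)}\ell(h(a),h^*(x))$, which belongs to $\widetilde L_H$. Taking suprema over $a$ and then expectations yields $|\epsilon_D^{adv}(h,f)-\mathbb E_Dk_h|\le\epsilon_D(h^*,f)$ for every $D$ and $f$. Using this for $(Q,f_Q)$ and for $(D,f_P)$ gives

$$\epsilon_Q^{adv}(h,f_Q)\le\epsilon_D^{adv}(h,f_P)+\epsilon_D(h^*,f_P)+\epsilon_Q(h^*,f_Q)+(\mathbb E_Qk_h-\mathbb E_Dk_h).$$

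The choice $D=P$ proves (a).

For (b), choose $D=\widehat P$ and use $\mathbb E_{\widehat Q}k_h-\mathbb E_{\widehat P}k_h\le disc_{adv}(\widehat P,\widehat Q)$. This gives (1) for all $h$, with its last term replaced by

$$\Phi=\Big[\sup_{k\in\widetilde L_H}(\mathbb E_Qk-\mathbb E_{\widehat Q}k)-\widehat{\mathcal R}_{\mathcal T}(\widetilde L_H)\Big]+\big[\epsilon_{\widehat P}(h^*,f_P)-\epsilon_P(h^*,f_P)\big].$$

By symmetrization, $\mathbb E\Phi\le0$. Changing one source point changes $\Phi$ by at most $\mathcal M/m$. Changing one target point changes it by at most $\mathcal M/n+2\mathcal M/n$. McDiarmid's inequality now gives (1). $\square$

### A.2. Proof of Lemma 5.1

Let $\gamma_1,\dots,\gamma_m$ be independent copies of $K\sqrt{\pi/2}\,G$, independent of the signs, so that $\mathbb E|\langle\gamma_i,v\rangle|=K\|v\|$. For any bounded $A:T\to\mathbb R$ and any $\theta,\theta'\in T$,

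$$
\begin{aligned}
(A+F_i)(\theta)+(A-F_i)(\theta')&\le\mathbb E\big[A(\theta)+A(\theta')+|\langle\gamma_i,\theta-\theta'\rangle|\big]\\
&\le\mathbb E\Big[\sup_T\big(A+\langle\gamma_i,\cdot\rangle\big)+\sup_T\big(A-\langle\gamma_i,\cdot\rangle\big)\Big].
\end{aligned}
$$

Take the supremum over $\theta,\theta'$ and divide by two. Since $\gamma_i$ is symmetric, this reads

$$\mathbb E\sup_T(A+\sigma_iF_i)\le\mathbb E\sup_T\big(A+\langle\gamma_i,\cdot\rangle\big).$$

We may therefore replace each $\sigma_iF_i$ in turn by $\langle\gamma_i,\cdot\rangle$, conditioning on the other terms and taking $A$ to be their sum. Finally, $\sum_i\gamma_i$ has the law of $K\sqrt{\pi m/2}\,G$. $\square$

### A.3. Proof of Lemma 5.2

We have $\|y_l\|\le\|V_ly_{l-1}\|\le\|y_{l-1}\|\le1$, and likewise $\|y_l'\|\le1$. Put

$$e_l=\|y_l'-y_l\|,\qquad\delta_l=\|V_l'-V_l\|,\qquad s_l=\big(\|y_{l-1}\|^2-\|y_l\|^2\big)^{1/2}.$$

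Then $e_0=0$ and $\sum_ls_l^2\le1$.

Fix $l$, and write $V=V_l$, $\Delta=V_l'-V_l$, $y=y_{l-1}$ and $b=y_{l-1}'-y$. Since $V_l'y_{l-1}'-Vy=V_l'b+\Delta y$, expanding the square gives

$$
\begin{aligned}
e_l^2\le\|V_l'b+\Delta y\|^2&=\|V_l'b\|^2+\|\Delta(y+b)\|^2-\|\Delta b\|^2+2\langle Vb,\Delta y\rangle\\
&\le e_{l-1}^2+\delta_l^2+2\langle Vb,\Delta y\rangle.
\end{aligned}\tag{A.1}
$$

To bound the cross term, write $y=\|y\|u$ with $u$ a unit vector, and let $R=V-(Vu)u^\top$. By Pythagoras,

$$\|y\|^2\|R\|^2=\|y\|^2-\|Vy\|^2\le s_l^2.$$

The linear functional $M\mapsto\langle Mb,\Delta y\rangle-\langle y,b\rangle\langle M,\Delta\rangle$ vanishes at every matrix $M=wu^\top$, since both terms then equal $\|y\|\langle u,b\rangle\langle w,\Delta u\rangle$. It therefore takes the same value at $V$ and at $R$:

$$\langle Vb,\Delta y\rangle-\langle y,b\rangle\langle V,\Delta\rangle=\langle Rb,\Delta y\rangle-\langle y,b\rangle\langle R,\Delta\rangle\le2e_{l-1}s_l\delta_l.$$

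Because $\|V+\Delta\|=\|V\|$, we have $\langle V,\Delta\rangle=-\delta_l^2/2$. Also $|\langle y,b\rangle|\le2$. Hence $\langle Vb,\Delta y\rangle\le\delta_l^2+2e_{l-1}s_l\delta_l$, and (A.1) becomes

$$e_l^2-e_{l-1}^2\le3\delta_l^2+4e_{l-1}s_l\delta_l.$$

Let $e=\max_le_l$ and $\delta=(\sum_l\delta_l^2)^{1/2}$. Sum up to an index at which the maximum is attained. Cauchy–Schwarz gives $\sum_ls_l\delta_l\le\delta$, so $e^2\le3\delta^2+4e\delta$. Thus $e\le(2+\sqrt7)\delta\le5\delta$. $\square$

### A.4. Proof of Theorem 5.3

**(I) Placing the weights on spheres.** Let

$$\Theta=\{V=(V_1,\dots,V_z):\ V_l\in\mathbb R^{h_l\times(h_{l-1}+1)},\ \|V_l\|=1\}.$$

For $V\in\Theta$, let $h^V$ be the network whose matrix $W_l$ is $U_lV_l$ with the last column deleted. That column can absorb any unused norm, so $H=\{h^V:V\in\Theta\}$. We claim that

$$|h^V(x)-h^{V'}(x)|\le5\Gamma\|x\|\,\|V-V'\|\qquad\text{for all }V,V'\in\Theta,\ x\in\mathbb R^d.\tag{A.2}$$

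If $\Gamma\|x\|=0$, both outputs vanish. Otherwise, put $c_0=\|x\|$ and $c_l=L_gU_lc_{l-1}$ for $1\le l<z$, and apply Lemma 5.2 with

$$y_0=(x/c_0,\,0),\qquad\phi_l(v)=\big(g(U_lc_{l-1}v)/c_l,\,0\big)\quad(l<z),\qquad\phi_z(v)=v.$$

These maps are 1-Lipschitz and send $0$ to $0$. By induction, for $1\le l<z$ the vector $c_ly_l$ is the output of the $l$-th hidden layer of $h^V$ with a zero appended. Hence $y_z=h^V(x)/(\Gamma\|x\|)$, and likewise for $V'$. This proves (A.2).

**(II) Contraction.** The values of $\widetilde L_H$ on the sample are

$$F_i(V,V')=\sup_{a\in N(x_i)}|h^V(a)-h^{V'}(x_i)|^q,\qquad(V,V')\in\Theta\times\Theta.$$

For $a\in N(x_i)$, the inequality $\|a\|\le\max\{1,d^{1/2-1/r}\}\|a\|_r$ gives $\|a\|+\|x_i\|\le B$. By (A.2), each function under the supremum is $5L_q\Gamma B$-Lipschitz on $\Theta\times\Theta$. So is the supremum $F_i$.

If $G_l$ is a standard Gaussian matrix of the same shape as $V_l$, then

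$$\mathbb E\sup_{\|V_l\|=1}\langle G_l,V_l\rangle=\mathbb E\|G_l\|\le\sqrt{h_l(h_{l-1}+1)}.$$

The set $\Theta\times\Theta$ is a product of spheres, two for each layer. Lemma 5.1 therefore gives

$$\widehat{\mathcal R}_S(\widetilde L_H)\le\frac2m\cdot5L_q\Gamma B\sqrt{\frac{\pi m}2}\cdot2\sum_{l=1}^z\sqrt{h_l(h_{l-1}+1)}.$$

Since $20\sqrt{\pi/2}<26$, this proves the first inequality in (3). The second follows from $h_{l-1}+1\le2h_{l-1}$ and Cauchy–Schwarz. $\square$
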